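# A piecewise line-search giving superlinear convergence to a BFGS SQP method under second order sufficiency, without constraint qualification

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study a quasi-Newton SQP method for smooth problems with equality and inequality constraints. Its subproblems are the usual strictly convex ones in $\ell_1$ form, without stabilization. Its matrices are updated by the BFGS formula, without damping or augmentation. If the points accepted by the search stay bounded, the cluster points of the iterates are stationary for the $\ell_1$ penalty function. Suppose that one of them satisfies the second order sufficient condition for *some* multiplier whose $\ell_\infty$-norm is less than the fixed penalty parameter. Then the whole sequence converges to it q-superlinearly, eventually with two linearizations per iteration. Neither a constraint qualification nor strict complementarity is needed, and the initial matrix and multiplier need not be accurate. The method uses a piecewise line-search, in which the SQP step is computed with twice the matrix and is then doubled. The multiplier is selected by a least change principle.

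**Key words:** BFGS formula, degenerate constraints, nonunique multipliers, piecewise line-search, sequential quadratic programming, superlinear convergence.

**AMS Subject Classification:** primary: 65K05; secondary: 90C30, 90C53, 90C55.

## 1 Introduction

This paper deals with the problem

$$\min f(x)\quad\text{subject to}\quad c_i(x)=0\ \ (i\in\mathcal E),\qquad c_i(x)\le 0\ \ (i\in\mathcal I), \tag{1.1}$$

where $\mathcal E$ and $\mathcal I$ partition $\{1,\dots,m\}$. Throughout, $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ have locally Lipschitz continuous second derivatives, which the algorithm never evaluates. Nothing is assumed about the rank of the Jacobian matrix $A(x)$ of $c$.

Let $\ell(x,\lambda)=f(x)+\lambda^\top c(x)$ be the Lagrangian. A *multiplier* at a feasible point $x_*$ is a vector $\bar\lambda$ such that

$$\nabla_x\ell(x_*,\bar\lambda)=0,\qquad \bar\lambda_{\mathcal I}\ge0,\qquad \bar\lambda^\top c(x_*)=0. \tag{1.2}$$

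A direction $h$ is *critical* if $\nabla c_i(x_*)^\top h=0$ when $i\in\mathcal E$ or $\bar\lambda_i>0$, and $\nabla c_i(x_*)^\top h\le0$ for the other active constraints. The *second order sufficient condition* for $\bar\lambda$ is

$$h^\top\nabla^2_{xx}\ell(x_*,\bar\lambda)h>0\quad\text{for all critical } h\ne0. \tag{1.3}$$

We use sequential quadratic programming (SQP) in Fletcher's $\ell_1$ form [14]. Fix $\sigma>0$ and set

$$\pi(w)=\sigma\sum_{i\in\mathcal E}|w_i|+\sigma\sum_{i\in\mathcal I}\max(w_i,0),\qquad \Theta(x)=f(x)+\pi(c(x)).$$

For a symmetric positive definite matrix $M$, the SQP direction $d(x,M)$ is the unique solution of

$$\min_d\ \nabla f(x)^\top d+\pi\big(c(x)+A(x)d\big)+\tfrac12 d^\top Md. \tag{1.4}$$

When it satisfies the linearized constraints, it also solves the classical quadratic subproblem. The matrices are usually generated by the BFGS formula

$$M_{k+1}=M_k-\frac{M_k\delta_k\delta_k^\top M_k}{\delta_k^\top M_k\delta_k}+\frac{\gamma_k\gamma_k^\top}{\gamma_k^\top\delta_k}, \tag{1.5}$$

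in which $\gamma_k$ is the change in $\nabla_x\ell(\cdot,\lambda)$ along a displacement $\delta_k$. Two difficulties stand in the way of fast convergence.

The first is that positive definiteness requires the *curvature condition* $\gamma_k^\top\delta_k>0$, while the Hessian of the Lagrangian may be indefinite. Powell [24] damps $\gamma_k$, and Byrd, Tapia, and Zhang [6] add an augmentation term to it. Armand and Gilbert [3] combine the augmentation with a *piecewise line-search* (PLS), which alternates between testing the curvature and moving along a broken path. They set the augmentation parameter by minimizing a measure of the conditioning of $M_{k+1}$. Their analysis concerns equality constraints with a surjective Jacobian. Its global convergence theorem assumes that $\{M_k\}$ and $\{M_k^{-1}\}$ are bounded, and the question of superlinear convergence is left open.

The second difficulty is degeneracy, and it is present even with exact Hessians. Bonnans [4] proves fast local convergence of SQP under (1.3) when the multiplier is unique. Without uniqueness the rate may be linear (Wright [25]), and the dual iterates tend to be attracted by the so-called critical multipliers, for which (1.3) fails (Izmailov and Solodov [22]). Several remedies are known.

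- Fischer [13] and Wright [26] essentially keep the usual subproblem. They need the Mangasarian–Fromovitz qualification, a second order condition for every multiplier, and hypotheses of constant rank type.
- Stabilized SQP [25] adds a dual proximal term to the subproblem, which is nonconvex in general. Fernández and Solodov [12] show that (1.3) then suffices, provided the primal-dual starting point is close to $(x_*,\bar\lambda)$. The rate is a primal-dual one. Wu, Wang, and Hu [27] recently showed that the primal rate need not be q-superlinear, and restored it by correcting the multipliers. The globalizations in [16, 23] use second derivatives, and their rates depend on the multipliers approached by the dual iterates.
- Other methods replace the subproblem by a quadratically constrained one [2], or by a reformulation of the optimality system [21].

The closest work to ours is that of Fernández [11], who gives a quasi-Newton version of stabilized SQP based on Bregman distances. That result is also local in $(x,\lambda)$, and its primal estimate involves two steps.

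We show that a piecewise line-search overcomes both difficulties, with no change to (1.4) or (1.5). Our main result (Theorem 5.5 and Corollary 5.6) can be summarized as follows.

> *Start the algorithm of Section 5 from any point and any positive definite matrix. Suppose that it generates a sequence $\{x_k\}$ with a feasible cluster point $x_*$, at which (1.2) and (1.3) hold for some $\bar\lambda$ with $\|\bar\lambda\|_\infty<\sigma$. Then $x_k\to x_*$ q-superlinearly, and $\{M_k\}$ and $\{M_k^{-1}\}$ are bounded.*

The multiplier set may be unbounded and may contain critical multipliers. The algorithm is given no estimate of $\bar\lambda$. We know of no earlier quasi-Newton method with these properties. The price is two linearizations, two quadratic programs, and one convex problem in $\lambda$ in each of the final iterations.

Three ideas are involved. First, consider a point whose error is tangent to the active constraints. With a stepsize less than 2, a superlinear step makes subproblem (1.4) select a multiplier of least curvature. With the stepsize 2 and the matrix $2M$, the error is instead governed by the multiplier that *best* fits $M$. Doubled Newton steps are classical at singular roots [17], and they have been used to accelerate SQP near critical multipliers [20]. Here the matrix is doubled too, and the purpose is to make the choice of multiplier harmless.

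Second, the doubled step is placed between two transversal displacements. They make the errors almost tangent, so that curvature is measured where (1.3) controls it, as in reduced Hessian methods [7].

Third, we borrow from [3, Section 3.5] the idea of fixing a free parameter in $\gamma_k$ by minimizing a function of the updated matrix. Our parameter is the multiplier itself.

Section 2 collects notation and an error bound. Section 3 develops the three ideas. The search is described in Section 4, and the overall algorithm is analyzed in Section 5.

## 2 Background material and notation

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|v\|_M=(v^\top Mv)^{1/2}$. Positive definite matrices are understood to be symmetric. The letter $C$ denotes positive constants whose value may change from line to line.

The function $\pi$ is the support function of the box

$$D=\{\lambda\in\mathbb R^m:\ \|\lambda\|_\infty\le\sigma,\ \lambda_{\mathcal I}\ge0\}.$$

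For $w\in\mathbb R^m$, the set $F(w)=\{\lambda\in D:\lambda^\top w=\pi(w)\}$ is a face of $D$. A vector $d$ solves (1.4) if and only if there is a $\lambda$ with

$$\nabla_x\ell(x,\lambda)+Md=0,\qquad \lambda\in F\big(c(x)+A(x)d\big). \tag{2.1}$$

These conditions pass to the limit, $D$ is compact, and $d$ is unique. Hence $d(\cdot,M)$ is continuous. Optimality is measured by the *residual*

$$\varepsilon(x)=\|d(x,I)\|.$$

A point $x$ is *stationary* for $\Theta$ if $\varepsilon(x)=0$. By (2.1), this is equivalent to $d(x,M)=0$, whichever positive definite $M$ is used. A feasible stationary point satisfies (1.2).

From now on, $x_*$ denotes a stationary point, not necessarily feasible. We set $c_*=c(x_*)$, $\Theta_*=\Theta(x_*)$, $L(\lambda)=\nabla^2_{xx}\ell(x_*,\lambda)$, and

$$\Lambda_*=\{\lambda\in F(c_*):\nabla_x\ell(x_*,\lambda)=0\},\qquad J_*=\{i:c_i(x_*)=0\}.$$

The rows of $A(x_*)$ with indices in $J_*$ form the matrix $G_*$. With $e=x-x_*$, we have uniformly in $\lambda\in\Lambda_*$

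$$\ell(x,\lambda)=\Theta_*+\tfrac12e^\top L(\lambda)e+O(\|e\|^3),\qquad \nabla_x\ell(x,\lambda)=L(\lambda)e+O(\|e\|^2). \tag{2.2}$$

All the vectors of $F(c_*)$ have the same components outside $J_*$, since these are fixed by the signs of the $c_i(x_*)$. For $w$ close to $c_*$ these signs are preserved, so that $F(w)\subset F(c_*)$. Therefore

$$0\le\pi(w)-\lambda^\top w\le 2\sigma\|w_{J_*}\|_1\quad\text{for }\lambda\in\Lambda_*\text{ and } w\text{ close to }c_*. \tag{2.3}$$

The local analysis uses two hypotheses.

**(H1)** For some $\kappa>0$, $\ \Theta(x)\ge\Theta_*+\kappa\|x-x_*\|^2$ near $x_*$.

**(H2)** For some $\bar\lambda\in\Lambda_*$, $L(\bar\lambda)$ is positive definite on the null space of $G_*$.

Both follow from (1.3), by a standard exact penalty argument (see [18]).

**Lemma 2.1.** *Let $x_*$ be feasible and satisfy (1.2) and (1.3) with $\|\bar\lambda\|_\infty<\sigma$. Then $x_*$ is stationary, and (H1) and (H2) hold.*

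**Proof.** Since $\pi(c_*)=0=\bar\lambda^\top c_*$, the point is stationary and $\bar\lambda\in\Lambda_*$. The null vectors of $G_*$ are critical, which gives (H2).

Let $\mathcal S=\mathcal E\cup\{i:\bar\lambda_i>0\}$. Because $\|\bar\lambda\|_\infty<\sigma$, there is a $\tau>0$ such that

$$\Theta(x)-\ell(x,\bar\lambda)\ge\tau\sum_{i\in\mathcal S}|c_i(x)|+\tau\sum_{i\notin\mathcal S}\max(c_i(x),0).$$

If (H1) fails, there are points $x_j=x_*+t_jh_j$ with $t_j\downarrow0$, $h_j\to h$, $\|h\|=1$, and $\Theta(x_j)\le\Theta_*+o(t_j^2)$. By (2.2), $h^\top L(\bar\lambda)h\le0$ and the right hand side above is $O(t_j^2)$ at $x_j$. The latter fact implies that $h$ is critical, which contradicts (1.3). □

We shall use Hoffman's lemma [19] in the following form. If an affine map $a$ has a zero in a polyhedron $P$, there is a constant $C$ such that every $\mu\in P$ lies within distance $C\|a(\mu)\|$ of a zero of $a$ in $P$.

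**Lemma 2.2.** *Let $\beta>0$. Suppose that $(d,\lambda)$ satisfies (2.1) with $\|M\|\le\beta$, and set $w=c(x)+A(x)d$ and $t=\|x-x_*\|+\|d\|$. If $t$ is small enough, there is a $\hat\lambda\in\Lambda_*\cap F(w)$ such that $\lambda-\hat\lambda$ vanishes outside $J_*$ and $\|\lambda-\hat\lambda\|\le Ct$. The threshold on $t$ and the constant $C$ depend on $M$ only through $\beta$.*

**Proof.** The affine map $a(\mu)=\nabla_x\ell(x_*,\mu)$ satisfies $\|a(\lambda)\|\le Ct$ by (2.1). The box $D$ has finitely many faces, and $\|a\|$ is bounded away from zero on those that contain no zero of $a$. For small $t$, the face $F(w)$, which contains $\lambda$, must therefore contain a zero of $a$. Apply Hoffman's lemma on this face and use $F(w)\subset F(c_*)$. □

Error bounds of the next type are known [1, 9]. We include a proof, since no constraint qualification is available.

**Lemma 2.3.** *Under (H1), $C^{-1}\|x-x_*\|\le\varepsilon(x)\le C\|x-x_*\|$ for $x$ close to $x_*$.*

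**Proof.** Set $e=x-x_*$, $d=d(x,I)$, $e'=e+d$, and $t=\|e\|+\|d\|$. By continuity, $t\to0$ as $x\to x_*$. Take $\lambda$, $\hat\lambda$, and $w$ as in Lemma 2.2.

We have $(\lambda-\hat\lambda)^\top w=0$ and $w_i=\nabla c_i(x)^\top e'+O(t^2)$ for $i\in J_*$. Hence $(\lambda-\hat\lambda)^\top A(x)e'=O(t^3)$. Multiplying the equation in (2.1) by $e'$ and using (2.2), we get

$$e^\top L(\hat\lambda)e'+d^\top e'=O(t^3). \tag{2.4}$$

This gives $\|d\|^2\le C\|e\|t+Ct^3$, and then $t^2\le C\|e\|t+Ct^3$. For small $t$ we obtain $t\le C\|e\|$, which proves the upper bound.

Next, $c(x+d)=w+O(\|d\|^2)$ and $\pi(w)=\hat\lambda^\top w$, so that $\Theta(x+d)=\ell(x+d,\hat\lambda)+O(\|d\|^2)$. From (H1), (2.2), and (2.4),

$$\kappa\|e'\|^2\le\tfrac12e'^\top L(\hat\lambda)e'+C\|d\|^2+Ct^3\le C\|d\|t+Ct^3.$$

Since $t\le\|e'\|+2\|d\|$, it follows that $t^2\le C\|d\|t+Ct^3$. Hence $t\le C\|d\|$ for small $t$. □

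## 3 The approach

### 3.1 Doubling the step

We first explain why the unit stepsize has to be given up.

**Proposition 3.1.** *Suppose that $G_*h=0$ and $h^\top L(\lambda^-)h<0$ for some $\lambda^-\in\Lambda_*$. Let $0<\alpha<2$, let $x_j=x_*+t_jh+o(t_j)$ with $t_j\downarrow0$, and let $\{M_j\}$ be any bounded sequence of positive definite matrices. Then $x_j+\alpha\,d(x_j,M_j)-x_*$ is not $o(t_j)$.*

**Proof.** Otherwise $d_j=d(x_j,M_j)=-t_jh/\alpha+o(t_j)$. Take $\lambda_j$, $\hat\lambda_j$, and $w_j$ from Lemma 2.2. By (2.2), uniformly in $\mu\in\Lambda_*$,

$$\begin{aligned} f(x_j)+\nabla f(x_j)^\top d_j+\mu^\top w_j&=\ell(x_j,\mu)+\nabla_x\ell(x_j,\mu)^\top d_j\\ &=\Theta_*+\Big(\frac12-\frac1\alpha\Big)t_j^2\,h^\top L(\mu)h+o(t_j^2).\end{aligned} \tag{3.1}$$

The left hand side is maximized by $\mu=\hat\lambda_j$. Since $\alpha<2$, this gives $h^\top L(\hat\lambda_j)h\le h^\top L(\lambda^-)h+o(1)$.

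The vector $\lambda_j-\hat\lambda_j$ is $O(t_j)$ and is supported in $J_*$. As $G_*h=0$, we have $(\lambda_j-\hat\lambda_j)^\top A(x_j)d_j=o(t_j^2)$. Consequently

$$d_j^\top M_jd_j=-\nabla_x\ell(x_j,\lambda_j)^\top d_j=\frac{t_j^2}{\alpha}\,h^\top L(\hat\lambda_j)h+o(t_j^2).$$

This is negative for large $j$, a contradiction. □

The situation is compatible with (1.3). Consider minimizing $v$ subject to $u^2-v\le0$ and $-u^2-v\le0$, with $\sigma>1$. The Mangasarian–Fromovitz qualification holds at the origin, and (1.3) holds for $\bar\lambda=(1,0)$. Yet the proposition applies with $\lambda^-=(0,1)$ and $h=(1,0)$.

For $\alpha=2$, the second order term in (3.1) vanishes for all the multipliers at once. The next theorem exploits this. It requires neither (H1) nor (H2).

**Theorem 3.2.** *Let $x_*$ be stationary and let $\beta\ge1$. There is a constant $C$ such that, for all $y=x_*+e$ close to $x_*$ and all symmetric $M$ with eigenvalues in $[1/\beta,\beta]$,*

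$$\|y+2d(y,2M)-x_*\|_M\le\min_{\lambda\in\Lambda_*}\|(M-L(\lambda))e\|_{M^{-1}}+C\|e\|^{1/2}\big(\|G_*e\|+\|e\|^2\big)^{1/2}. \tag{3.2}$$

**Proof.** Fix $\lambda\in\Lambda_*$ and set $\nu=\|G_*e\|+\|e\|^2$. Let $v$ be the orthogonal projection of $e$ on the range of $G_*^\top$. Then $G_*v=G_*e$ and $\|v\|\le C\nu$. We compare $d=d(y,2M)$ with

$$\hat d=-\tfrac12(e+v).$$

Set $w=c(y)+A(y)d$ and $\hat w=c(y)+A(y)\hat d$. For $i\in J_*$, the trapezoidal rule gives

$$c_i(y)=\tfrac12\big(\nabla c_i(y)+\nabla c_i(x_*)\big)^\top e+O(\|e\|^3).$$

Since $\nabla c_i(x_*)^\top e=\nabla c_i(x_*)^\top v$, we deduce that

$$\hat w_i=\tfrac12\big(\nabla c_i(x_*)-\nabla c_i(y)\big)^\top v+O(\|e\|^3)=O(\|e\|\nu).$$

The vector $\hat w$ is close to $c_*$, so (2.3) yields $\pi(\hat w)-\lambda^\top\hat w\le C\|e\|\nu$.

By (2.1), there is a $\mu\in F(w)$ with $\nabla_x\ell(y,\mu)+2Md=0$. It satisfies $(\mu-\lambda)^\top w\ge0$ and $\mu^\top\hat w\le\pi(\hat w)$. With $p=d-\hat d$, this gives

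$$-\big(\nabla_x\ell(y,\lambda)+2Md\big)^\top p=(\mu-\lambda)^\top(w-\hat w)\ge-C\|e\|\nu.$$

On the other hand, by (2.2),

$$\nabla_x\ell(y,\lambda)+2Md=(L(\lambda)-M)e+2Mp+O(\nu).$$

Combining the last two relations, we obtain

$$2\|p\|_M^2\le\big(\|(M-L(\lambda))e\|_{M^{-1}}+C\nu\big)\|p\|_M+C\|e\|\nu,$$

and therefore

$$2\|p\|_M\le\|(M-L(\lambda))e\|_{M^{-1}}+C\nu+C(\|e\|\nu)^{1/2}.$$

Finally $e+2d=2p-v$ and $\nu\le C\|e\|$. The constants do not depend on $\lambda\in\Lambda_*$, so (3.2) follows. □

To make use of (3.2), we need a point at which $G_*e$ is small, and a matrix that agrees along $e$ with one of the Hessians $L(\lambda)$.

### 3.2 Transversal displacements

At a nonstationary point $x$, we estimate $J_*$ in the manner of Facchinei, Fischer, and Kanzow [10]:

$$J(x)=\{i:\ |c_i(x)|\le\varepsilon(x)^{1/2}\}.$$

Let $G$ be formed of the rows of $A(x)$ with indices in $J(x)$. It may have no right inverse, so we use the Levenberg–Marquardt operator $G^-=(G^\top G+\varepsilon(x)I)^{-1}G^\top$. The *transversal displacement* is the map

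$$T_x(z)=z-G^-c_{J(x)}(z). \tag{3.3}$$

It is the identity when $J(x)$ is empty. The set $J(x)$ is used nowhere else: the quadratic subproblems always contain all the constraints.

**Lemma 3.3.** *Suppose that (H1) holds and let $\beta>0$. If $x\neq x_*$ is close enough to $x_*$ and $\|z-x_*\|\le\beta\varepsilon(x)$, then*

$$\|T_x(z)-x_*\|\le C\|z-x_*\|,\qquad\|G_*(T_x(z)-x_*)\|\le C\varepsilon(x)\|z-x_*\|.$$

**Proof.** Write $\varepsilon=\varepsilon(x)$ and $e=z-x_*$. By Lemma 2.3, $J(x)=J_*$ and $\|G-G_*\|\le C\varepsilon$. Each singular value $s$ of $G$ is therefore either at most $C\varepsilon$ or at least $1/C$. In both cases $s/(s^2+\varepsilon)\le C$, so that $\|G^-\|\le C$.

We have $c_{J_*}(z)=Ge+\rho$ with $\|\rho\|\le C\varepsilon\|e\|$. Hence

$$T_x(z)-x_*=(I-G^-G)e-G^-\rho.$$

The matrix $I-G^-G=\varepsilon(G^\top G+\varepsilon I)^{-1}$ has norm at most 1, which gives the first estimate. The identity $G(I-G^-G)=\varepsilon(G^-)^\top$ gives the second with $G$ in place of $G_*$. It remains to use $\|G-G_*\|\le C\varepsilon$. □

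### 3.3 Computation of $\delta_k$ and $\gamma_k$

For the iterates $x_k$, we write $\varepsilon_k=\varepsilon(x_k)$, $T_k=T_{x_k}$, and $y_k=T_k(x_k)$. The update uses

$$\delta_k=y_{k+1}-y_k,\qquad\gamma_k(\mu)=\nabla_x\ell(y_{k+1},\mu)-\nabla_x\ell(y_k,\mu). \tag{3.4}$$

The map $\gamma_k(\cdot)$ is affine. Given a constant $K>0$, its argument is sought in the polytope of approximate multipliers $\Lambda_{k+1}$, where

$$\Lambda_k=\{\mu\in D:\ \chi(x_k,\mu)\le K\varepsilon_k^{1/2}\},\qquad \chi(x,\mu)=\|\nabla_x\ell(x,\mu)\|_\infty+\Theta(x)-\ell(x,\mu).$$

UPDATE OF $M_k$ AND $\lambda_k$:

**if** $K\|\delta_k\|\ge\varepsilon_k^{3/2}$ and $\gamma_k(\mu)^\top\delta_k>0$ for some $\mu\in\Lambda_{k+1}$,

**then** take for $\lambda_{k+1}$ the minimizer of

$$\varphi_k(\mu)=\frac{\gamma_k(\mu)^\top M_k^{-1}\gamma_k(\mu)}{\gamma_k(\mu)^\top\delta_k}-\ln\big(\gamma_k(\mu)^\top\delta_k\big)+\frac12\|\mu-\lambda_k\|^2 \tag{3.5}$$

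on $\{\mu\in\Lambda_{k+1}:\gamma_k(\mu)^\top\delta_k>0\}$, and compute $M_{k+1}$ by (1.5) with $\gamma_k=\gamma_k(\lambda_{k+1})$;

**else** set $M_{k+1}=M_k$ and take for $\lambda_{k+1}$ the projection of $\lambda_k$ on $\Lambda_{k+1}$ (or $\lambda_k$ itself if this set is empty).

The function $\varphi_k$ is strictly convex and tends to $+\infty$ as $\gamma_k(\mu)^\top\delta_k\downarrow0$. Since $\Lambda_{k+1}$ is compact, the minimizer exists and is unique. In both branches $M_{k+1}$ is positive definite.

This rule is a projection for the divergence

$$\Delta(X,\mu;M,\lambda)=\operatorname{tr}(M^{-1}X)-\ln\det(M^{-1}X)-n+\tfrac12\|\mu-\lambda\|^2,$$

which is built on the measure of Byrd and Nocedal [5]. It is the Bregman distance associated with $-\ln\det X+\frac12\|\mu\|^2$, and is therefore nonnegative.

**Proposition 3.4.** *Suppose that the first branch of the update is taken. If $X$ is positive definite, $\mu\in\Lambda_{k+1}$, and $X\delta_k=\gamma_k(\mu)$, then*

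$$\Delta(X,\mu;M_{k+1},\lambda_{k+1})+\Delta(M_{k+1},\lambda_{k+1};M_k,\lambda_k)\le\Delta(X,\mu;M_k,\lambda_k). \tag{3.6}$$

**Proof.** The pairs $(X,\mu)$ in the statement form a convex set $\mathcal C$, on which $\gamma_k(\mu)^\top\delta_k>0$. We use a theorem of Fletcher [15]: when $\gamma^\top\delta_k>0$, the BFGS matrix minimizes $\operatorname{tr}(M_k^{-1}X)-\ln\det(M_k^{-1}X)$ among the positive definite $X$ with $X\delta_k=\gamma$. For that matrix,

$$\operatorname{tr}(M_k^{-1}X)=n-1+\frac{\gamma^\top M_k^{-1}\gamma}{\gamma^\top\delta_k},\qquad\det(M_k^{-1}X)=\frac{\gamma^\top\delta_k}{\delta_k^\top M_k\delta_k}.$$

Thus minimizing $\Delta(X,\mu;M_k,\lambda_k)$ with respect to $X$ leaves $\varphi_k(\mu)$ plus a constant. It follows that $(M_{k+1},\lambda_{k+1})$ minimizes $\Delta(\cdot,\cdot\,;M_k,\lambda_k)$ on $\mathcal C$.

The right hand side of (3.6) minus its left hand side equals

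$$\operatorname{tr}\big((M_k^{-1}-M_{k+1}^{-1})(X-M_{k+1})\big)+(\lambda_{k+1}-\lambda_k)^\top(\mu-\lambda_{k+1}).$$

This is the derivative of the minimized function at its minimizer, in the direction of $(X,\mu)\in\mathcal C$. Hence it is nonnegative. □

## 4 The piecewise line-search

### 4.1 Descent directions

Let $(d,\lambda)$ satisfy (2.1). Since $\pi(c(x))\ge\lambda^\top c(x)$, we have

$$\nabla f(x)^\top d+\pi\big(c(x)+A(x)d\big)-\pi(c(x))\le\nabla_x\ell(x,\lambda)^\top d=-d^\top Md.$$

The function $\pi$ is convex and Lipschitz continuous. For fixed $M$, for $x$ in a bounded set, and for $d=d(x,M)$, it follows that

$$\Theta(x+\alpha d)\le\Theta(x)-\alpha\,d^\top Md+C\alpha^2\|d\|^2\qquad(0\le\alpha\le1). \tag{4.1}$$

### 4.2 Finite termination

The search first tries the end point of a path with three pieces: a transversal displacement, a doubled SQP step, and another transversal displacement. If necessary, it goes on with Armijo steps until the residual has decreased enough. As in [3], the matrix is frozen during these inner iterations. Tests on the decrease of a residual are common in hybrid methods (see for instance [23]). Two constants $\omega$ and $\theta$ are given in $(0,1)$.

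PLS ALGORITHM:

0. With $y_k=T_k(x_k)$, compute
$$z_k=T_k\big(y_k+2d(y_k,2M_k)\big).$$
If $\Theta(z_k)\le\Theta(x_k)$ and $\|z_k-x_k\|\le K\varepsilon_k^{1/2}$, set $x_{k,0}=z_k$. Otherwise set $x_{k,0}=x_k$. Set $i=0$.
1. If $\varepsilon(x_{k,i})\le\theta\varepsilon_k$, set $x_{k+1}=x_{k,i}$ and stop.
2. Let $d=d(x_{k,i},M_k)$. Find the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that
$$\alpha\|d\|\le K\varepsilon(x_{k,i})^{1/2}\quad\text{and}\quad\Theta(x_{k,i}+\alpha d)\le\Theta(x_{k,i})-\omega\alpha\,d^\top M_kd.$$
3. Set $x_{k,i+1}=x_{k,i}+\alpha d$, replace $i$ by $i+1$, and return to Step 1.

The points $x_k$ and $x_{k,i}$ are called the *accepted points*.

**Proposition 4.1.** *Suppose that $\varepsilon_k>0$ and that $M_k$ is positive definite. Then the PLS algorithm either stops after finitely many inner iterations or generates an unbounded sequence $\{x_{k,i}\}_i$.*

**Proof.** Step 2 is well defined by (4.1). Suppose that $\{x_{k,i}\}_i$ is infinite and bounded. On its closure, $\varepsilon\ge\theta\varepsilon_k>0$. The continuous function $\|d(\cdot,M_k)\|$ is then bounded and bounded away from zero on this compact set. By (4.1), the stepsizes are bounded away from zero. So $\Theta$ decreases by a fixed positive amount at each inner iteration, which is impossible on a bounded set. □

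## 5 Convergence results

OVERALL ALGORITHM:

0. Choose $\sigma>0$, $K>0$, and $\omega,\theta\in(0,1)$. Choose $x_0\in\mathbb R^n$, $\lambda_0\in D$, and a positive definite matrix $M_0$. Stop if $\varepsilon_0=0$. Otherwise compute $y_0$ and set $k=0$.
1. Obtain $x_{k+1}$ from the PLS algorithm. Stop if $\varepsilon_{k+1}=0$.
2. Compute $y_{k+1}$, and obtain $(M_{k+1},\lambda_{k+1})$ by the rule of Section 3.3.
3. Replace $k$ by $k+1$ and return to Step 1.

By construction,

$$\Theta(x_{k+1})\le\Theta(x_k)\quad\text{and}\quad\varepsilon_j\le\theta^{\,j-k}\varepsilon_k\quad(j\ge k). \tag{5.1}$$

### 5.1 Global convergence

**Theorem 5.1.** *Suppose that the accepted points lie in a bounded set, as is the case when $\{x:\Theta(x)\le\Theta(x_0)\}$ is bounded. Then every search terminates. The algorithm either stops at a stationary point of $\Theta$ or generates a sequence all of whose cluster points are stationary.*

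**Proof.** Combine Proposition 4.1, (5.1), and the continuity of $\varepsilon$. □

**Proposition 5.2.** *If (H1) holds, $x_*$ has a neighborhood $U$, independent of $M_0$ and $\lambda_0$, with the following property. Once an iterate lies in $U$, all later searches terminate, and the iterates either reach $x_*$ or converge to it.*

**Proof.** Let $\varrho>0$ be such that (H1) and Lemma 2.3 hold on the closed ball $B(x_*,\varrho)$. Choose $\varrho'\in(0,\varrho)$ such that $\varrho'+K\varepsilon(x)^{1/2}\le\varrho$ on $B(x_*,\varrho')$, and set

$$U=\{x\in B(x_*,\varrho'):\ \Theta(x)\le\Theta_*+\kappa\varrho'^{\,2}\}.$$

From an accepted point $x\in U$, the next accepted point is reached by a move of length at most $K\varepsilon(x)^{1/2}$ that does not increase $\Theta$. The new point lies in $B(x_*,\varrho)$, and hence in $U$ by (H1). The result now follows from Proposition 4.1, (5.1), and Lemma 2.3. □

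### 5.2 Behavior of the matrices

In this subsection, (H1) and (H2) hold and the algorithm generates an infinite sequence $x_k\to x_*$. All estimates are for large $k$.

By Lemmas 2.3 and 3.3 and by (5.1),

$$\|y_k-x_*\|+\|\delta_k\|\le C\varepsilon_k,\qquad\|G_*(y_k-x_*)\|+\|G_*\delta_k\|\le C\varepsilon_k^2. \tag{5.2}$$

Consequently

$$\|\gamma_k(\mu)-L(\mu)\delta_k\|\le C\varepsilon_k\|\delta_k\|\quad\text{for all }\mu\in D. \tag{5.3}$$

Next, $|\chi(x_k,\mu)-\chi(x_*,\mu)|\le C\varepsilon_k$ on $D$. The set $\Lambda_*$ is defined in $D$ by the linear equations $\nabla_x\ell(x_*,\mu)=0$ and $\Theta_*-\ell(x_*,\mu)=0$, and $\chi(x_*,\mu)$ is a norm of their residual. With Hoffman's lemma, we obtain

$$\Lambda_*\subset\Lambda_k,\qquad\lambda_k\in\Lambda_k,\qquad\operatorname{dist}(\lambda_k,\Lambda_*)\le C\varepsilon_k^{1/2}. \tag{5.4}$$

The next proof compares $M_k$ with an augmented Hessian. The augmentation parameter appears only there, so the algorithm does not have to know it.

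**Proposition 5.3.** *In this setting, $\{M_k\}$ and $\{M_k^{-1}\}$ are bounded, and*

$$\sum_k\big(\|M_{k+1}-M_k\|^2+\|\lambda_{k+1}-\lambda_k\|^2\big)<\infty. \tag{5.5}$$

*For large $k$, the BFGS update is performed whenever $K\|\delta_k\|\ge\varepsilon_k^{3/2}$.*

**Proof.** By (H2), $\bar M=L(\bar\lambda)+rG_*^\top G_*$ is positive definite for some $r\ge0$. Set

$$V_k=2n+\Delta(\bar M,\bar\lambda;M_k,\lambda_k),\qquad s_k=\Delta(M_{k+1},\lambda_{k+1};M_k,\lambda_k).$$

Suppose first that $K\|\delta_k\|\ge\varepsilon_k^{3/2}$. By (5.2) and (5.3), the vector $v=\gamma_k(\bar\lambda)-\bar M\delta_k$ satisfies $\|v\|\le C\varepsilon_k^{1/2}\|\delta_k\|$. Define

$$X_k=\bar M+\frac{v\delta_k^\top+\delta_kv^\top}{\|\delta_k\|^2}-\frac{v^\top\delta_k}{\|\delta_k\|^4}\,\delta_k\delta_k^\top.$$

Then $X_k\delta_k=\gamma_k(\bar\lambda)$ and

$$(1-\eta_k)\bar M\preceq X_k\preceq(1+\eta_k)\bar M,\qquad\text{with }\eta_k=C\varepsilon_k^{1/2}\le\tfrac14.$$

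In particular $\gamma_k(\bar\lambda)^\top\delta_k>0$. Since $\bar\lambda\in\Lambda_{k+1}$ by (5.4), the BFGS update is performed, and (3.6) holds with $(X,\mu)=(X_k,\bar\lambda)$.

For any positive definite $M$ and any $\lambda$,

$$\begin{aligned}|\Delta(X_k,\bar\lambda;M,\lambda)-\Delta(\bar M,\bar\lambda;M,\lambda)|&\le\eta_k\operatorname{tr}(M^{-1}\bar M)+2n\eta_k\\&\le2\eta_k\big(2n+\Delta(\bar M,\bar\lambda;M,\lambda)\big).\end{aligned}$$

The second inequality comes from $t\le2(t-\ln t)$, applied to the eigenvalues of $M^{-1}\bar M$. Thus (3.6) gives

$$(1-2\eta_k)V_{k+1}+s_k\le(1+2\eta_k)V_k. \tag{5.6}$$

Suppose now that $K\|\delta_k\|<\varepsilon_k^{3/2}$. Then $M_{k+1}=M_k$, and $\lambda_k$ is projected on a convex set containing $\bar\lambda$. Hence $V_{k+1}+s_k\le V_k$, and (5.6) holds again.

By (5.1), $\sum\eta_k<\infty$. So (5.6) shows that $\{V_k\}$ is bounded. It also gives $s_k\le V_k-V_{k+1}+2\eta_k(V_k+V_{k+1})$, whence $\sum s_k<\infty$.

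The function $t-\ln t$ tends to $+\infty$ at $0$ and at $+\infty$. The bound on $V_k$ therefore confines the eigenvalues of $M_k$ to a compact interval of $(0,\infty)$. The matrices with eigenvalues in this interval form a convex set, on which $-\ln\det$ is strongly convex. Hence the general term in (5.5) is at most $Cs_k$. □

The Dennis–Moré condition [8] concerns the accuracy of $M_k$ along the step, whereas Theorem 3.2 needs it along the error. We obtain the latter by writing the error as the sum of all future displacements. The search makes these decay geometrically.

**Lemma 5.4.** *In the same setting, there is a square summable sequence $b_k\ge\varepsilon_k^{1/2}$ such that, for large $k$,*

$$\min_{\lambda\in\Lambda_*}\|(M_k-L(\lambda))(y_k-x_*)\|\le Cb_k\varepsilon_k.$$

**Proof.** Set $W_k=M_k-L(\lambda_k)$ and $a_k=\|W_{k+1}-W_k\|$. Since $L(\cdot)$ is affine, Proposition 5.3 shows that $\{W_k\}$ is bounded and that $\{a_k\}$ is square summable. By (5.1) and Minkowski's inequality, so is

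$$b_k=\varepsilon_k^{1/2}+\sum_{i\ge0}\theta^{\,i}a_{k+i}.$$

For large $j$ we have $\|W_{j+1}\delta_j\|\le C\varepsilon_j^{3/2}$. Indeed, if the BFGS update is performed, then $M_{j+1}\delta_j=\gamma_j(\lambda_{j+1})$, and (5.2) and (5.3) apply. If it is not, then $K\|\delta_j\|<\varepsilon_j^{3/2}$ by Proposition 5.3. Hence, for large $k$ and $j\ge k$,

$$\|W_k\delta_j\|\le C\varepsilon_j^{3/2}+C\varepsilon_j\sum_{i=k}^ja_i.$$

Since $y_j\to x_*$, we have $y_k-x_*=-\sum_{j\ge k}\delta_j$. Summing over $j$ and using (5.1),

$$\|W_k(y_k-x_*)\|\le C\varepsilon_k^{3/2}+C\sum_{i\ge k}a_i\sum_{j\ge i}\varepsilon_j\le Cb_k\varepsilon_k.$$

By (5.2) and (5.4), replacing $\lambda_k$ by its projection on $\Lambda_*$ changes the left hand side by at most $C\varepsilon_k^{3/2}$. □

### 5.3 Superlinear convergence

**Theorem 5.5.** *Suppose that the overall algorithm generates an infinite sequence $\{x_k\}$, with a cluster point $x_*$ satisfying (H1) and (H2). Then:*

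*(i) the whole sequence converges to $x_*$, and $\{M_k\}$ and $\{M_k^{-1}\}$ are bounded;*

*(ii) for large $k$, the search makes no inner iteration and $x_{k+1}=z_k$;*

*(iii) the convergence is q-superlinear, with*

$$S=\sum_{k\ge0}\frac{\|x_{k+1}-x_*\|^2}{\|x_k-x_*\|^2}<\infty\qquad\text{and}\qquad\|x_k-x_*\|\le\Big(\frac Sk\Big)^{k/2}\|x_0-x_*\|\quad(k\ge1).$$

**Proof.** Point (i) follows from Propositions 5.2 and 5.3.

Apply Theorem 3.2 with $y=y_k$ and $M=M_k$. By (5.2), the last term in (3.2) is $O(\varepsilon_k^{3/2})$. With Lemma 5.4, we get

$$\|y_k+2d(y_k,2M_k)-x_*\|\le Cb_k\varepsilon_k.$$

Since $b_k\to0$, Lemma 3.3 applies to this point and gives

$$\|z_k-x_*\|\le Cb_k\varepsilon_k,\qquad\|G_*(z_k-x_*)\|\le Cb_k\varepsilon_k^2. \tag{5.7}$$

We now check the three tests of the search. By (2.2), (2.3), and (5.7),

$$\Theta(z_k)-\Theta_*\le C\|z_k-x_*\|^2+C\|c_{J_*}(z_k)\|\le Cb_k\varepsilon_k^2.$$

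By (H1) and Lemma 2.3, $\Theta(x_k)-\Theta_*\ge\varepsilon_k^2/C$. Hence $\Theta(z_k)\le\Theta(x_k)$ for large $k$. From (5.7) and Lemma 2.3, we also have for large $k$

$$\|z_k-x_k\|\le C\varepsilon_k\le K\varepsilon_k^{1/2}\qquad\text{and}\qquad\varepsilon(z_k)\le Cb_k\varepsilon_k\le\theta\varepsilon_k.$$

This proves (ii).

No iterate equals $x_*$, since the algorithm does not stop. By (ii), (5.7), and Lemma 2.3, $\|x_{k+1}-x_*\|\le Cb_k\|x_k-x_*\|$ for large $k$. Therefore $S<\infty$. The last estimate is the inequality between the arithmetic and geometric means, applied to the first $k$ terms of $S$. □

By (ii), each of the final iterations evaluates first derivatives only at $x_k$ and $y_k$. It solves (1.4) twice, once for $\varepsilon_k$ and once for the step.

**Corollary 5.6.** *Let $x_*$ be feasible and satisfy (1.2) and (1.3) for some $\bar\lambda$ with $\|\bar\lambda\|_\infty<\sigma$.*

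*(i) The conclusions of Theorem 5.5 hold for every infinite run having $x_*$ as a cluster point.*

*(ii) There is a neighborhood of $x_*$, independent of $M_0$ and $\lambda_0$, from which every run either reaches $x_*$ or converges to it q-superlinearly.*

*(iii) Suppose in addition that all the multipliers at $x_*$ have $\ell_\infty$-norm less than $\sigma$. Then, in the runs of (i) and for large $k$, both computed directions satisfy the linearized constraints. They therefore solve the classical SQP subproblems.*

**Proof.** Points (i) and (ii) follow from Lemma 2.1, Proposition 5.2, and Theorem 5.5.

For (iii), note that $d(x_k,I)$ and $d(y_k,2M_k)$ tend to zero. By Lemma 2.2, the associated vectors $\lambda$ in (2.1) approach the compact set $\Lambda_*$. They eventually satisfy $\|\lambda\|_\infty<\sigma$. For such a vector, $\lambda\in F(w)$ forces $w_{\mathcal E}=0$ and $w_{\mathcal I}\le0$. □

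The hypothesis in (iii) holds for large $\sigma$ whenever the multiplier set is bounded, that is, under the Mangasarian–Fromovitz qualification.

## 6 Conclusion

The piecewise line-search was introduced in SQP to preserve the positive definiteness of the quasi-Newton matrices. We have shown that a search of this kind can also remove the effect of degenerate constraints. With the doubled step, the subproblem only needs a matrix that fits one of the Lagrangian Hessians along the current error. A joint least change update of the matrix and the multiplier supplies such a matrix. The resulting method is monotone and uses first derivatives only. It is q-superlinear at any cluster point where the second order sufficient condition holds for one multiplier of $\ell_\infty$-norm less than $\sigma$.

Some limitations should be stated. The theorem concerns the algorithm of Section 5, and says nothing about the rate of the original algorithm of [3]. The penalty parameter is fixed. If it is too small, the limit may be an infeasible stationary point of $\Theta$, although Theorem 5.5 still applies there under (H1) and (H2). We give no explicit bound on $S$, and we report no numerical experiment. We also do not know whether the second linearization can be avoided, or whether a method with a single BFGS matrix can be superlinear under (H1) alone.
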